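\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Asymptotic Capacity Region of Coded Joint Blind Super-Resolution and Demixing in ISAC at Logarithmic Path Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Integrated Sensing and Communication (ISAC), a receiver may have to recover the waveforms of $K$ users and the delays of their $r$-path channels from one noisy superposition on $n$ subcarriers. At bounded signal-to-noise ratio (SNR), the known guarantees for this problem allow only a vanishing spectral efficiency. We determine the best performance over all codebooks, for channels with uniformly random delays and phases whose magnitudes follow a known profile. Let $\delta\ge 1/n$ be the delay resolution and let $L=\log(1/(r\delta))\to\infty$. We treat the regime in which each path has energy $O(L)$, each message has $O(rL)$ nats, and $KrL=O(n)$. Up to an arbitrarily small energy margin, all but a vanishing fraction of the messages and delays can be recovered if and only if an explicit family of multiple-access inequalities holds to first order. For identical users, the optimal spectral efficiency is $\log(1+\mathrm{SNR})-KrL/n$ whenever the delays could be found with known waveforms. A spatially coupled code attains the whole region with a receiver that uses $O(n^{2+\varepsilon})$ operations.
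\end{abstract}

\section{Introduction}

ISAC aims to save spectrum by letting the same transmissions carry data and probe the environment. A common receiver then knows neither the transmitted waveforms nor the channels. Xiang et al.\ \cite{xiang} model this situation as Joint Blind Super-resolution and Demixing (JBSD). They solve it by Riemannian gradient descent when the waveforms lie in known random subspaces of small dimension.

Recovery guarantees of this type do not say how much spectrum is saved. They require subspaces so small that, at bounded SNR, the data rate per subcarrier tends to zero. This leaves open how many bits can be delivered while the paths are being located, whether unknown waveforms harm sensing, and whether joint recovery can outperform sensing from pilots.

In this paper, we answer these questions asymptotically for random channels with a known magnitude profile. We work in the regime where the energy of each path is at most a constant multiple of the least energy needed to locate it, and the total SNR is bounded. The codebooks may be designed, and a vanishing fraction of errors is allowed. We prove a converse for all codes and give a polynomial-time scheme that meets it. In the resulting region, each path behaves like an extra user whose message is its delay. For identical users, every scene that can be sensed with known waveforms can also be sensed with unknown ones, and all of the remaining Shannon capacity is available for data. In one example this gives three bits per subcarrier, while sensing from pilots leaves none.

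\section{Problem Formulation}

We use the sampling model of \cite{xiang}, with noise. Let $a_\tau[j]=e^{-\imath 2\pi j\tau}$ for $0\le j<n$. The receiver observes
\begin{align}\label{model}
y=\sum_{k=1}^K g_k\circ x_k+w,\qquad x_k=\sum_{p=1}^r d_{k,p}\,a_{\tau_{k,p}},
\end{align}
where $\circ$ is the entrywise product, $w\sim\mathcal{CN}(0,I_n)$, and the delays lie on the circle $\mathbb R/\mathbb Z$. Logarithms are natural.

User $k$ has a message $W_k$, uniform on a set of $e^{R_k}$ elements, and sends $g_k=g_k(W_k)\in\mathbb C^n$. For a radar user, $W_k$ is the index of the waveform in use, and $R_k=0$ means that the waveform is known. A \emph{code of energy $\alpha$} is any family of such maps with $\|g_k(W)\|_2^2\le\alpha$ for all $k$ and $W$. It does not depend on the channel realization.

For each user, the receiver returns an estimate $\hat W_k$ and a set $\hat T_k$ of at most $r$ delays. For a resolution $\delta\in[1/n,1/r)$, define
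\begin{align*}
\err(\delta)=\frac1K\sum_k\Pr(\hat W_k\ne W_k)+\frac1{Kr}\sum_{k,p}\Pr\big(\mathrm{dist}(\tau_{k,p},\hat T_k)>\delta\big),\qquad L=\log\frac1{r\delta}.
\end{align*}
Let $E_{k,p}=\E|d_{k,p}|^2$. For a set $S\subseteq[K]\times[r]$ of paths, let $\mathcal K(S)$ be the set of users all of whose paths belong to $S$. The energy and the demand of $S$ are
\begin{align*}
E(S)=\sum_{(k,p)\in S}E_{k,p},\qquad D(S)=L|S|+\sum_{k\in\mathcal K(S)}R_k .
\end{align*}
Our results are expressed through the normalized excess demand
\begin{align}\label{Delta}
\Delta=\frac1{KrL}\max_S\Big\{D(S)-n\log\Big(1+\frac{E(S)}n\Big)\Big\}\ \ge 0 .
\end{align}

Earlier work on JBSD takes $g_k=B_kh_k$ with a random $B_k\in\mathbb C^{n\times s}$. Convex methods were developed for two users in \cite{vargas} and for general $K$ in \cite{wang,daei}, where the guarantees require at least $n\gtrsim Ksr\log n$. The nonconvex guarantees in \cite{chen,xiang} are quadratic in $Ksr$. Given the channels, the signal lies in a space of dimension $Ks$. At total SNR $P$, the spectral efficiency is therefore at most $\frac{Ks}{n}\log(1+\frac{Pn}{Ks})$, which vanishes under these conditions.

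Information-theoretic work on unknown sparse channels has treated single links in the wideband limit \cite{telatar,porrat} and high-SNR pre-log factors \cite{kannu,xiong}. For ISAC with many users, \cite{ahmadi} gives an approximate achievability bound, and \cite{zhang} gives bounds when the sensed state is encoded in the codeword. The results closest to ours concern linear models with a known matrix. These are the multiple-access view of support recovery \cite{jin}, the sharp threshold for sparse regression \cite{reeves}, and the many-access capacity of \cite{ccg}, which is the Gaussian capacity less the entropy of the activity pattern. In \eqref{model}, the unknown message multiplies an unknown off-grid channel, and all paths of a user share one waveform. To our knowledge, matching bounds for this problem were not known, even without a limit on computation.

\section{Algorithms}\label{sec:alg}

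The scheme depends on a large integer $J=J(A,\varepsilon)$, where $A$ is the constant of Section \ref{sec:res} and $\varepsilon\in(0,1)$ is the energy margin. In this section and in the achievability proof, we absorb the margin into the amplitudes. Thus $\|g_k\|_2=1$, each $E_{k,p}$ is multiplied by $1+\varepsilon$, and $E_{k,p}\le 2AL$. If $KrL$ is much smaller than $n$, the receiver first adds simulated users to $y$, as explained in Section \ref{sec:ach}.

\emph{Layout.} Divide the spectrum into $H=\lfloor n\delta\rfloor$ chains, each made of $J^2+J-1$ consecutive blocks of $\ell$ consecutive subcarriers. Here $\ell$ is the largest multiple of $Jr$ that fits. Put $m=J\ell$ and $n_0=HJ^2\ell$. For large $L$,
\begin{align*}
m\asymp 1/\delta=re^L,\qquad (1-1/J)n\le n_0\le n .
\end{align*}
Each user independently receives a uniform \emph{location}, which consists of a chain and a position $a\in[J^2]$. Its \emph{band} is the set of $m$ subcarriers in blocks $a,\dots,a+J-1$ of that chain. Cut every block into $J$ equal intervals, and every interval into $r$ equal pieces. The $i$-th intervals form \emph{stage} $i$. The $q$-th pieces of stage $i$ in a user's band form one of its \emph{sections}.

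When working with one user, we restrict its channel to its band and count $j$ from the start of that band. This only rotates the uniform phases of its amplitudes.

\emph{Schedule.} Let $\mathcal G=\{1/J^2,2/J^2,\dots,1\}$. Choose $\lambda\in[1,1+1/J]$ such that
\begin{align}\label{lambda}
\sum_{\gamma\in\mathcal G}\sum_{k,p}\big|\lambda-\gamma E_{k,p}/L\big|^{-1/2}\le J^3Kr .
\end{align}
This is possible because the left side has mean at most $3J^{5/2}Kr$ for uniform $\lambda$. Put $L'=\lambda L$, and call a path \emph{visible at level $\gamma$} if $\gamma E_{k,p}\ge L'$. Define $\theta_k>0$, $\theta_{k,p}$ and $\phi$ by
\begin{align}\label{theta}
\sum_p(\theta_kE_{k,p}-L')_+=R_k+\frac{6ArL}J,\quad
\theta_{k,p}=\max\Big\{\theta_k,\frac{L'}{E_{k,p}}\Big\},\quad
\phi(\gamma)=\frac1{n_0}\sum_{\theta_{k,p}>\gamma}E_{k,p}.
\end{align}
Starting from $\gamma_a^0=0$ for $a\in[J^2]$, let
\begin{align}\label{rec}
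N_b^t=1+\frac1J\sum_{\substack{a\in[J^2]\\ b-J<a\le b}}\phi(\gamma_a^t),\qquad
\Gamma_a^t=\frac1J\sum_{b=a}^{a+J-1}\frac1{N_b^t},\qquad
\gamma_a^{t+1}=\frac{\lfloor J\Gamma_a^t\rfloor-1}{J}.
\end{align}
The number $N_b^t$ predicts the noise plus interference in block $b$ at iteration $t$. We write $N^t[j]$ for its value at subcarrier $j$, and set $N^t[j]=1$ on unused subcarriers.

\emph{Codebooks.} Suppose that $\theta_k\le1$, and round it up to a multiple $\bar\theta_k$ of $1/J$. Let $V_{k,i}$ be the total energy of the paths of user $k$ that are visible at level $(i-1)\bar\theta_k/J$. Each section of stage $i$ carries a symbol of $\beta_{k,i}$ bits, where
\begin{align*}
\mu_{k,i}=\frac{\bar\theta_kV_{k,i}}{Jr},\qquad
\beta_{k,i}=\begin{cases}\lfloor\mu_{k,i}/\log2\rfloor,&\mu_{k,i}\ge L/J^2,\\0,&\text{otherwise.}\end{cases}
\end{align*}
If $\theta_k>1$, we set all $\beta_{k,i}=0$ and give up the message.

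The $r\beta_{k,i}$ bits of a stage form a word of an expander code \cite{ss}. We use the following fact: there is $\zeta=\zeta(J)>0$ such that, for every length $N$, some binary linear code of dimension at least $(1-1/J)N-1/\zeta$ corrects $\zeta N$ errors in time $O(N)$. Lemma \ref{lem:rate} shows that the message fits.

Draw independent \emph{chips} $\omega_{k,u}[j]$ uniformly from $\{(\pm1\pm\imath)/\sqrt2\}$. On a section carrying the symbol $u$, the user sends $g_k[j]=\omega_{k,u}[j]/\sqrt m$. Outside its band it sends zero. Thus $g_k=B_kh_k$ for a redundant codebook $B_k$ and a sparse binary vector $h_k$. Stages with $\beta_{k,i}=0$, including the first, are known to the receiver and start the decoding.

\emph{Receiver.} Let $\psi$ be the entrywise projection onto the complex disc of radius $\log L$, and put $\chi=L^2/m$. At iteration $t$, Algorithm \ref{alg} forms a clipped and weighted residual $f$. For a user at position $a$, the routine $\textsc{Locate}(k,i,\gamma)$ computes
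\begin{align}\label{Q}
Q(\tau)=\frac{J}{i\Gamma_a^t}\sum_{j\text{ in stages }1,\dots,i}\overline{\hat g_k[j]}\,f[j]\,e^{\imath2\pi j\tau}
\end{align}
on a uniform grid of $\lceil mL\rceil$ points. It repeatedly picks the remaining grid point $\hat\tau$ with the largest $|Q|$ and deletes all points within $2\chi$ of it. It stops after $r$ picks, or when no remaining point has $|Q|^2\ge L'/\gamma$. The amplitude $\hat d$ of a pick is $Q(\hat\tau)$, projected onto the disc of radius $\sqrt{2AL}$ and rounded to a nearest Gaussian integer. The routine returns $\sum\hat d\,a_{\hat\tau}$.

\begin{algorithm}[ht]
\caption{Coupled decoding for JBSD}\label{alg}
Set $\hat x_k=0$ and $\hat T_k=\emptyset$, and fill in $\hat g_k$ on the stages with $\beta_{k,i}=0$\;
\For{$t=0,\dots,J^3-1$}{
$z=y-\sum_k\hat g_k\circ\hat x_k$, \quad $f[j]=\psi(z[j])/N^t[j]$\;
\For{all users $k$ in parallel, with $a$ the position of $k$}{
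\If{$\gamma_a^t<\theta_k\le\gamma_a^{t+1}$}{
\For{$i=2,\dots,J$ with $\beta_{k,i}>0$}{
$\tilde x_k=\textsc{Locate}(k,i-1,(i-1)\bar\theta_k/J)$\;
In each section $I$ of stage $i$, choose $u$ maximizing $\Lambda(u)=m^{-1/2}\re\sum_{j\in I}\overline{\omega_{k,u}[j]\tilde x_k[j]}\,f[j]$\;
Correct these symbols with the expander code, and fill in $\hat g_k$ on stage $i$\;
}}
\If{$\theta_k\le\gamma_a^{t+1}$}{Add $\textsc{Locate}(k,J,\gamma_a^{t+1})$ to $\hat x_k$, and append its picks to $\hat T_k$\;}
}}
Return the decoded messages and the first $r$ entries of each $\hat T_k$\;
\end{algorithm}

Since $\Gamma_a^t\ge\gamma_a^{t+1}+1/J$, every call $\textsc{Locate}(k,i,\gamma)$ satisfies
\begin{align}\label{margin}
\gamma\in\mathcal G,\qquad i\Gamma_a^t/J\ge(1+1/J)\gamma .
\end{align}

The design builds on known ideas. Decoded data serve as pilots in \cite{li}. Iterated thresholding of sections comes from sparse superposition codes \cite{joseph}. Spatial coupling \cite{kudekar} has been applied to compressed sensing \cite{djm} and to many-user channels with known gains \cite{hsieh}, and Lemma \ref{lem:sat} is a version of the potential argument in \cite{yedla}. What is specific to JBSD is the choice \eqref{theta}, which makes that potential match the converse, and the control of error propagation between waveforms and off-grid channels without logarithmic loss.

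\section{Theoretical Results}\label{sec:res}

Fix a constant $A\ge1$. We make two assumptions.

\begin{assumption}[Random channel with known profile]\label{as1}
The delays $\tau_{k,p}$ and the phases of the $d_{k,p}$ are independent and uniform. They, the array of magnitudes, the individual messages and the noise are mutually independent. The numbers $E_{k,p}$ are known, and
$\sum_{k,p}\E\big(|d_{k,p}|-\sqrt{E_{k,p}}\big)^2\le AKr\sqrt L$.
\end{assumption}

\begin{assumption}[Scaling]\label{as2}
For all $k$ and $p$, we have $0<E_{k,p}\le AL$ and $R_k\le ArL$. Moreover, $KrL\le An$.
\end{assumption}

No separation is imposed on the delays, and each of $K$ and $r$ may be fixed or growing. Our main result consists of the following two matching bounds.

\begin{theorem}[Converse]\label{thm:con}
Under Assumptions \ref{as1} and \ref{as2}, every code of energy $1$ and every receiver satisfy
\begin{align*}
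\err(\delta)\ge(\Delta-3/L)/A .
\end{align*}
\end{theorem}

\begin{theorem}[Efficient achievability]\label{thm:ach}
For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $A$ and $\varepsilon$, with the following property. Under Assumptions \ref{as1} and \ref{as2}, if $L\ge C$, there is a code of energy $1+\varepsilon$ for which Algorithm \ref{alg} uses at most $Cn^{2+\varepsilon}$ arithmetic operations and achieves
\begin{align*}
\err(\delta)\le\err(\delta L^{-c})\le C(\Delta+L^{-c}).
\end{align*}
\end{theorem}

Consider a sequence of instances that satisfy both assumptions, with $A$ fixed and $L\to\infty$. Call it \emph{achievable} if, for every $\varepsilon>0$, there are codes of energy $1+\varepsilon$ and receivers with $\err(\delta)\to0$.

\begin{corollary}[Capacity region]\label{cor:reg}
Such a sequence is achievable if and only if, uniformly over all sets $S$ of paths,
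\begin{align*}
L|S|+\sum_{k\in\mathcal K(S)}R_k\le n\log\Big(1+\frac{E(S)}n\Big)+o(KrL).
\end{align*}
In that case it is achievable with a polynomial-time receiver.
\end{corollary}

\begin{corollary}[Identical users]\label{cor:sym}
Suppose in addition that all users have the same $R_k$ and the same energies $E_1\le\dots\le E_r$. Let
\begin{align*}
R=\frac{KR_k}n,\qquad \sigma=\frac{KrL}n,\qquad P_q=\frac{K(E_1+\dots+E_q)}n,\qquad P=P_r .
\end{align*}
Then the sequence is achievable if and only if the following hold up to a uniform error $o(\sigma)$:
\begin{align}\label{sym}
\frac{q\sigma}r\le\log(1+P_q)\quad(1\le q\le r),\qquad R\le\log(1+P)-\sigma .
\end{align}
\end{corollary}

\begin{remark}
The first group of conditions in \eqref{sym} is exactly what is needed when $R=0$, that is, when the waveforms are known. The last condition says that, to first order, each nat of delay information displaces one nat of data. For $\delta=1/n$, Theorem \ref{thm:ach} locates the delays to within $o(1/n)$.
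\end{remark}

\begin{remark}
The condition on magnitudes in Assumption \ref{as1} holds when they are deterministic. It also holds when $r\ge L$ and the magnitudes of each user are i.i.d.\ from a known law on $(0,\sqrt{AL}]$, once the paths are numbered by magnitude. Indeed, let $X_p,X_p'$ be the order statistics of two independent samples, with empirical distribution functions $F,F'$. Then
\begin{align*}
\sum_p\E\Big(X_p-\sqrt{\E X_p^2}\Big)^2\le\sum_p\E(X_p-X_p')^2\le r\sqrt{AL}\int\E|F-F'|\le AL\sqrt r\le Ar\sqrt L .
\end{align*}
\end{remark}

\begin{remark}
The exponent $c$ obtained below is very small, so Theorem \ref{thm:ach} is of asymptotic interest. It concerns designed codebooks and discrete messages. It makes no claim about exact noiseless recovery of continuous coefficient vectors.
\end{remark}

\section{Numerical Examples}

The figures in this section are evaluations of \eqref{sym}, not simulations.

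In the first example, all paths have equal energy. By concavity, the last condition in \eqref{sym} implies the others. The capacity is $\log(1+P)-\sigma$ whenever this number is nonnegative.

In the second example, take $r=2$, $P_1=1$, $P=31$ and $\sigma=2\log2$. The two amplitudes have ratio $\sqrt{30}$, which is within the range simulated in \cite{xiang}. The sensing conditions hold, and the capacity is $\log 32-\log4$, or three bits per subcarrier.

Now suppose that every user sends a fixed pilot of energy $\alpha$ plus a data signal of energy $1+\varepsilon-\alpha$, and that the delays are estimated from the pilots alone. Even if the data signals are removed for free, Theorem \ref{thm:con} requires $\sigma/2\le\log(1+\alpha P_1)$, that is, $\alpha\ge1$. Even if the channels are then revealed, the data rate is at most $\log(1+31\varepsilon)$. This tends to zero with $\varepsilon$. The gain of joint recovery over sensing from pilots is therefore not bounded by any constant factor.

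\section{Proof of Main Results}

\subsection{Converse and Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:con}]
Fix $S$. Let $U$ consist of the messages of $\mathcal K(S)$ and the delays in $S$. Let $G$ consist of all magnitudes, the other messages, and the delays and phases outside $S$. Then $U$ and $G$ are independent, and $G$ determines the contribution to $y$ of every path outside $S$. Subtracting these contributions leaves a vector $y_S$. The phases are independent and uniform, so $\E\|y_S\|_2^2\le n+E(S)$. The Gaussian entropy bound gives
\begin{align*}
I(U;y)\le I(U;y_S\mid G)\le h(y_S)-h(w)\le n\log(1+E(S)/n).
\end{align*}

Let $\epsilon_k$ and $\epsilon_{k,p}$ be the error probabilities in $\err(\delta)$. Fano's inequality gives $I(W_k;y)\ge(1-\epsilon_k)R_k-\log2$. A uniform point independent of $\hat T_k$ lies within $\delta$ of it with probability at most $2r\delta$. Data processing therefore gives $I(\tau_{k,p};y)\ge(1-\epsilon_{k,p})L-2\log2$. The components of $U$ are independent, so
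\begin{align*}
I(U;y)\ge D(S)-ArL\sum_k\epsilon_k-L\sum_{k,p}\epsilon_{k,p}-3Kr\ge D(S)-KrL\,\big(A\,\err(\delta)+3/L\big).
\end{align*}
Maximizing over $S$ proves the claim.
\end{proof}

\begin{proof}[Proof of the corollaries]
If $\Delta\to0$, apply Theorem \ref{thm:ach}. Conversely, multiplying all energies by $1+\varepsilon$ lowers $\Delta$ by at most $A\varepsilon$. For an achievable sequence, Theorem \ref{thm:con} thus gives $\limsup\Delta\le A\varepsilon$ for every $\varepsilon$. This proves Corollary \ref{cor:reg}.

For identical users, let $S$ contain $q_k$ paths of user $k$, and put $P_0=0$. Then $D(S)/n$ is the average over $k$ of $q_k\sigma/r+R\,\mathbf 1\{q_k=r\}$. By concavity, $\log(1+E(S)/n)$ is at least the average of $\log(1+P_{q_k})$. The maximum in \eqref{Delta} is therefore attained by taking the $q$ weakest paths of every user, for some $q$. This gives \eqref{sym}.
\end{proof}

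\subsection{Achievability}\label{sec:ach}

We prove Theorem \ref{thm:ach} by induction over the iterations, averaging over the locations and the chips. Constants $c,C$ depend only on $A$ and $\varepsilon$ and may change from line to line. We take $L$ large.

For a random variable $Z\ge0$ and a number $Y$, write $Z\prec Y$ if $\Pr(Z>L^{-c}Y)\le CL^{-c}$ for some such constants. This holds if $\E Z\le CL^{-c}Y$. The relation $Z\prec1$ is preserved by boundedly many sums and by fixed positive powers. It is also preserved by multiplication by a power of $\log L$ or by a nonnegative variable of bounded mean. For $v\in\mathbb C^n$, let $\av vq=(n^{-1}\sum_j|v[j]|^q)^{1/q}$.

\emph{Reductions.} There is $\rho=\rho(A,\varepsilon)\in(0,1/4)$ such that $\log(1+x/(1+\varepsilon))\le(1-2\rho)\log(1+x)$ on $[0,2A^2]$. With the margin absorbed into the energies, \eqref{Delta} gives
\begin{align}\label{slack}
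D(S)\le(1-2\rho)\,n\log(1+E(S)/n)+\Delta KrL .
\end{align}
We claim that it suffices to treat systems satisfying
\begin{align}\label{H}
\frac{\rho n}{4A}\le KrL\le An,\qquad D(S)\le(1-\rho)\,n\log(1+E(S)/n)+A\Delta n\quad\text{for all }S .
\end{align}

If $KrL\ge\rho n/(4A)$, this follows from \eqref{slack}. Otherwise, form $\lfloor\rho n/(2AKrL)\rfloor$ independent copies of the set of users. One copy is real. The receiver simulates the others and adds their signals to $y$. The enlarged system satisfies the first part of \eqref{H} and has total energy at most $\rho n$. Summing \eqref{slack} over the copies gives $D(S)\le(1-2\rho)E(S)+A\Delta n$. The second part of \eqref{H} follows because $\log(1+x)\ge(1-\rho)x$ on $[0,\rho]$. The random construction treats the copies symmetrically, so the real copy has the same mean error as the enlarged system. From now on, $K$ counts all users.

Next, replace each $|d_{k,p}|$ by $\sqrt{E_{k,p}}$. The observation is then \eqref{model} plus a vector $e$, and Assumption \ref{as1} gives $\E\|e\|_2^2\le Cn/\sqrt L$. Hence $\av e1\prec1$. Finally, we fix the messages. All bounds below are uniform in them.

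\emph{Induction.} A user at position $a$ is \emph{due} at time $t$ if $\theta_k\le\gamma_a^t$. Its path $p$ is due if $\theta_{k,p}\le\gamma_a^t$, and is \emph{remaining} otherwise. Let $x_k^t$ be the part of $x_k$ formed by the remaining paths. The ideal residual is
\begin{align*}
z^*=w+\sum_kg_k\circ x_k^t,\qquad f^*[j]=z^*[j]/N^t[j].
\end{align*}
Call a set of paths and a list of picks \emph{matched} if, after deleting $\prec Kr$ elements of each, there is a bijection between them that preserves users and moves each delay by at most $L^{-c}/m$. We claim that, at the start of iteration $t$:
\begin{itemize}
\item[(a)] the number of due users with a wrong symbol is $\prec K$;
\item[(b)] $\sum_k\|x_k-x_k^t-\hat x_k\|_2^2\prec mn$;
\item[(c)] the due paths and the stored picks are matched.
\end{itemize}
Nothing is due at $t=0$. Assume the claims at time $t$. We have
\begin{align*}
z-z^*=e+\sum_kg_k\circ(x_k-x_k^t-\hat x_k)+\sum_k(g_k-\hat g_k)\circ\hat x_k .
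\end{align*}
The two sums have the form considered in Lemma \ref{lem:unif}(i). By \eqref{sieve} below, $\|\hat x_k\|_2^2\le CmrL$ always holds. Thus (a) and (b) show that their coefficient array satisfies $\|\xi\|_2^2\prec n$.

The grid has at most $CrLe^L$ points and a rounded amplitude takes at most $CL$ values. A call of \textsc{Locate} therefore has at most $e^{CrL}$ possible outputs. The symbols of a user also have at most $e^{CrL}$ possible values. Hence $\xi$ lies in a set of size $e^{Cn}$ that does not depend on the chips. Lemma \ref{lem:unif}(i) yields $\av{z-z^*}1\prec1$. Since $\psi$ is nonexpansive and bounded by $\log L$,
\begin{align}\label{close}
\av{f-f^*}8\le(2\log L)^{7/8}\av{z-z^*}1^{1/8}+\av{\psi(z^*)-z^*}8\prec1,
\end{align}
where Lemma \ref{lem:mom}(i) bounds the last term.

Given \eqref{close}, apply Lemmas \ref{lem:loc} and \ref{lem:dec} alternately to stages $2,\dots,J$ of the users that become due. This proves (a) at time $t+1$. Then apply Lemma \ref{lem:loc} to the last call of the iteration. Its targets are exactly the paths with $\gamma_a^t<\theta_{k,p}\le\gamma_a^{t+1}$, so (b) and (c) follow. The number of steps depends only on $J$, and the induction is complete.

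\emph{Error and cost.} By Lemma \ref{lem:sat}, the expected fraction of paths that never become due is at most $C\Delta$. The same holds for users, since a user that is not due has no due path. Truncating a list to $r$ entries deletes no more entries than it has unmatched picks. Since $m\asymp1/\delta$, claims (a) and (c) bound the mean of $\err(\delta L^{-c})$ by $C(\Delta+L^{-c})$. Some realization of the code and of the simulated signal attains this bound.

For each user, the receiver performs a bounded number of fast Fourier transforms and sorts of length $\lceil mL\rceil$. The scores cost at most $Cme^{2AL/J}$ operations. Since $K\le An/L$, $m\le n$ and $e^L\le n$, the total is at most $Cn^{2+\varepsilon}$ when $J\ge2A/\varepsilon$. This proves Theorem \ref{thm:ach}. \qed

\subsection{Useful Lemmas}

We use three standard facts. First, let $Z$ be a linear combination of independent chips, uniform phase factors and standard complex Gaussians, with $\E|Z|^2\le V$. Then $\E e^{\re(sZ)}\le e^{|s|^2V/4}$ for $s\in\mathbb C$. Chernoff's bound, and averaging over a Gaussian $s$, give
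\begin{align}\label{sg}
\Pr(\re Z\ge x)\le e^{-x^2/V}\quad(x\ge0),\qquad \E e^{\alpha|Z|^2/V}\le\frac1{1-\alpha}\quad(0\le\alpha<1).
\end{align}
By Jensen's inequality, the $q$ largest moduli among $N$ such variables have expected sum at most $q\sqrt{2V\log(2N/q)}$.

Second, the large sieve \cite{mv} states that, for $1/m$-separated points $\tau_p$ on the circle,
\begin{align}\label{sieve}
\sum_{j=0}^{m-1}\Big|\sum_pb_pe^{-\imath2\pi j\tau_p}\Big|^2\le2m\sum_p|b_p|^2 .
\end{align}

Third, a convex $1$-Lipschitz function of independent chips exceeds its mean by $x$ with probability at most $e^{-cx^2}$ \cite[Theorem 6.10]{blm}.

\begin{lemma}\label{lem:rate}
If $\theta_k\le1$, the codebook of user $k$ carries at least $R_k$ nats.
\end{lemma}
\begin{proof}
Path $p$ is counted in $V_{k,i}$ for at least $(J-JL'/(\bar\theta_kE_{k,p}))_+-1$ values of $i$. Hence
\begin{align*}
r\sum_i\mu_{k,i}\ge\sum_p(\theta_kE_{k,p}-L')_+-\frac{2ArL}J=R_k+\frac{4ArL}J .
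\end{align*}
Passing to $\beta_{k,i}$ loses at most $rL/J$ nats. The expander codes lose at most $2ArL/J+J/\zeta\le3ArL/J$ nats.
\end{proof}

\begin{lemma}\label{lem:sat}
Assume \eqref{H}, and let $J$ be large in terms of $A$ and $\rho$. For $t=J^3$ and every $a\in[J^2]$, at most $C\Delta Kr$ paths have $\theta_{k,p}>\gamma_a^t$.
\end{lemma}
\begin{proof}
Put $\bar P=\phi(0)\le4A^2$. Then $\Gamma_a^t\ge1/(1+\bar P)$, so $\gamma_a^1>0$. The recursion is monotone. The levels are therefore nondecreasing in $t$, and they are stationary after $J^3$ steps.

Run the same recursion with positions $a=1,2,\dots$ in place of $[J^2]$. By induction, its levels are no larger than the original ones, nondecreasing in $t$, and nonincreasing in $a$. Each coordinate takes finitely many values, so the limit $(\gamma_a,N_b,\Gamma_a)$ is a fixed point. Let $u_a=\phi(\gamma_a)$, with $u_a=0$ for $a\le0$ and $N_0=1$. Put $\gamma=\min_a\gamma_a$ and $u=\phi(\gamma)=\max_au_a$.

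List the paths in decreasing order of $\theta_{k,p}$, and assign them consecutive intervals of $[0,\bar P)$ of lengths $E_{k,p}/n_0$. Let $\Theta$ equal $\theta_{k,p}$ on the interval of $(k,p)$. Then $\Theta>\gamma_a$ on $[0,u_a)$, so
\begin{align*}
\int_0^u\Theta\ge\sum_{a\ge1}\gamma_a(u_a-u_{a-1})\ge\Big(1-\frac{2(1+\bar P)}J\Big)\sum_{a\ge1}\Gamma_a(u_a-u_{a-1}).
\end{align*}
Exchanging sums and using $0\le N_b-N_{b-1}\le\bar P/J$, we get
\begin{align*}
\sum_{a\ge1}\Gamma_a(u_a-u_{a-1})=\sum_{b\ge1}\frac{N_b-N_{b-1}}{N_b}\ge\frac{\log(1+u)}{1+\bar P/J}.
\end{align*}

On the other hand, let $S=\{(k,p):\theta_{k,p}>\gamma\}$. Every user with $\theta_k>\gamma$ belongs to $\mathcal K(S)$. By \eqref{theta},
\begin{align*}
n_0\int_0^u\Theta=\sum_S\theta_{k,p}E_{k,p}=L'|S|+\sum_{\theta_k>\gamma}\Big(R_k+\frac{6ArL}J\Big)\le\Big(1+\frac{7A}J\Big)D(S).
\end{align*}
By \eqref{H}, $D(S)\le(1-\rho)n\log(1+u)+A\Delta n$. For large $J$, these bounds imply $\frac\rho2\log(1+u)\le2A\Delta$. Since $u\le\bar P$, it follows that $u\le C\Delta$. Using \eqref{H} again, $L|S|\le nu+A\Delta n\le C\Delta KrL$. The set $S$ contains all the paths in the statement.
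\end{proof}

For the rest of the paper, fix an iteration $t$ and write $N[j]=N^t[j]$. A \emph{partial channel} of user $k$ is the sum of $d_{k,p}a_{\tau_{k,p}}$ over a set of indices $p$ determined by its location. Put $U_j=1+\sum_k|g_k[j]x_k^t[j]|^2$. This is the variance of $z^*[j]$ given the locations and the channels.

\begin{lemma}\label{lem:mom}
Statements (i) and (ii) hold both unconditionally and given the location of any one user. Statement (iii) holds given the location of the user concerned.
\begin{itemize}
\item[(i)] $\E e^{|z^*[j]|}\le C$.
\item[(ii)] $\E(U_j-N[j])^2\le e^{-L/2}$.
\item[(iii)] If $x,x'$ are partial channels of one user, then $\E|x[j]|^8\le C(rL)^4$, and the variables $\overline{x[j]}x'[j]$ are uncorrelated for different $j$.
\end{itemize}
\end{lemma}
\begin{proof}
The moment bound in (iii) follows from \eqref{sg}. After averaging over the phases, the covariance is a combination of the numbers $\E e^{\imath2\pi(j-j')(\tau_p-\tau_q)}$ with $p\ne q$. These vanish for $j\ne j'$.

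For (ii), each location has probability $1/(HJ^2)=m/(Jn_0)$, so $\E U_j=N[j]$ by \eqref{rec}. The users are independent, and each covers $j$ with probability at most $m/n_0$. Thus $\mathrm{Var}\,U_j\le CK(m/n)(rL/m)^2\le CLe^{-L}$. Conditioning on one location changes only one term, whose root mean square is at most $CrL/m$.

For (i), condition on everything but the phases and the noise. Then $z^*[j]$ has variance $1+X$, where $X=m^{-1}\sum_{k\text{ covering }j}\sum_pE_{k,p}$. Hence $\E e^{\re(sz^*[j])}\le\E e^{1+X}$ for $s\in\{\pm2,\pm2\imath\}$. The variable $X$ is a sum of independent variables in $[0,1]$ with bounded total mean, so $\E e^X\le C$.
\end{proof}

The next lemma is uniform over the errors of the receiver. This is how we handle their dependence on the codebooks. For partial channels $x_k^*$ and a fixed stage, define seminorms on $\mathbb C^n$ by
\begin{align*}
\Phi_1(v)&=\sqrt L\sum_k\max_T\sum_{\tau\in T}\Big|\sum_j\overline{g_k[j]}\,v[j]\,e^{\imath2\pi j\tau}\Big|,\\
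\Phi_2(v)&=\frac1{\sqrt m}\sum_k\sum_I\max_u\Big|\sum_{j\in I}\overline{\omega_{k,u}[j]x_k^*[j]}\,v[j]\Big|.
\end{align*}
Here $T$ ranges over the $1/m$-separated sets of at most $r$ grid points, and $I$ over the sections of user $k$ in that stage.

\begin{lemma}\label{lem:unif}
\leavevmode
\begin{itemize}
\item[(i)] Let $\mathcal X$ be a set of at most $e^{Cn}$ arrays $\xi=(\xi_{k,u}[j])$, independent of the chips. With probability at least $1-e^{-n}$, every $\xi\in\mathcal X$ satisfies
\begin{align*}
\sum_j\Big|\sum_{k,u}\omega_{k,u}[j]\,\xi_{k,u}[j]\Big|\le C'\sqrt n\,\|\xi\|_2 .
\end{align*}
\item[(ii)] There is a variable $M\ge0$ with $\E M\le C$ such that, with probability at least $1-C/n$, every $v\in\mathbb C^n$ satisfies $\Phi_1(v)+\Phi_2(v)\le CMn\av v8$.
\end{itemize}
\end{lemma}
\begin{proof}
The left side in (i) is at most the maximum of $\re\sum_{j,k,u}v[j]\omega_{k,u}[j]\xi_{k,u}[j]$ over $v\in\{\pm1\pm\imath\}^n$. Apply \eqref{sg} with $V=2\|\xi\|_2^2$ and a union bound over $v$ and $\xi$.

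For (ii), put $\Phi=\Phi_1+\Phi_2$ and
\begin{align*}
Y_j=\frac1m\sum_{k\text{ covering }j}\big(rL+|x_k^*[j]|^2\big),\qquad M=\av Y2^{1/2}.
\end{align*}
The computation in Lemma \ref{lem:mom}(ii) gives $\E Y_j^2\le C$, so $\E M\le C$. Condition on the locations and the channels.

Fix $v$ with $\|v\|_\infty\le1$ and $s$ nonzero entries. Apply the bound after \eqref{sg} with $q=r$ for $\Phi_1$ and with $q=1$ for $\Phi_2$. In both cases the logarithm is at most $CL$. Two applications of Cauchy--Schwarz then give
\begin{align*}
\E\Phi(v)\le C\Big(KrL\sum_jY_j|v[j]|^2\Big)^{1/2}\le CMn\,(s/n)^{1/4}.
\end{align*}
As a function of the chips, $\Phi(v)$ is a maximum of real linear forms. For $\Phi_1$, their squared norms are at most $2KrL\le2\sum_jY_j$ by \eqref{sieve}. For $\Phi_2$, they are at most $\sum_jY_j$. Hence $\Phi(v)$ is convex and $CM\sqrt n$-Lipschitz.

There are at most $(4en/s)^s$ vectors with $s$ entries in $\{\pm1,\pm\imath\}$ and all other entries zero. Also $\sqrt{ns\log(4en/s)}\le Cn(s/n)^{1/4}$. By convex concentration, all these vectors satisfy $\Phi(v)\le CMn(s/n)^{1/4}$, except with probability $(4en/s)^{-s}$. These probabilities sum over $1\le s\le n$ to at most $C/n$. By convexity in $v$, the bound extends, with a factor $\sqrt2$, to all $v$ with $\|v\|_\infty\le1$ and $s$ nonzero entries.

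Finally, write $v=\int_0^\infty\mathrm{sgn}(v)\mathbf 1\{|v|>x\}\,dx$ entrywise. Markov's inequality gives
\begin{align*}
\Phi(v)\le CMn\int_0^\infty\min\{1,\av v8^2/x^2\}\,dx=2CMn\av v8 .
\end{align*}
This proves (ii).
\end{proof}

\begin{lemma}\label{lem:loc}
Consider one round of parallel calls $\textsc{Locate}(k,i,\cdot)$ in Algorithm \ref{alg}. The \emph{targets} of a call are the remaining paths of the user that are visible at the level of the call. Let $x_k^*$ be their sum, and let $\tilde x_k$ be the output. Assume \eqref{close}, and assume that the number of calling users with a wrong symbol in stages $1,\dots,i$ is $\prec K$. Then the targets and the picks are matched, and $\sum_k\|\tilde x_k-x_k^*\|_2^2\prec mn$.
\end{lemma}
\begin{proof}
Condition on the location of a calling user. Let $\gamma$ be the level of its call and $\Gamma=\Gamma_a^t$, and drop the index $k$. Let $Q^*$ be \eqref{Q} computed from the true waveform and from $f^*$. Then
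\begin{align*}
Q^*(\tau)=\sum_{p\text{ remaining}}d_p\,\kappa(\tau-\tau_p)+Z(\tau),
\end{align*}
where $Z$ collects the noise and the other users. The kernel $\kappa$ is a convex combination of kernels $|I|^{-1}\sum_{j\in I}e^{\imath2\pi j\tau}$ over intervals $I\subset[0,m)$ of length at least $m/J^2$. For $|\tau|\le1/2$, it follows that
\begin{align}\label{kappa}
|\kappa(\tau)|\le\frac C{m|\tau|},\qquad|\kappa(\tau)|\le1-c\min\{1,m^2\tau^2\},\qquad|\kappa(\tau)-1|\le2\pi m|\tau| .
\end{align}

\emph{Noise and sidelobes.} Given the locations, the channels and the user's own chips, $Z(\tau)$ satisfies \eqref{sg} with
\begin{align*}
V=\Big(\frac J{i\Gamma}\Big)^2\frac1m\sum_j\frac{U_j}{N[j]^2},
\end{align*}
where $j$ runs over the first $i$ stages of the band. Replacing $U_j$ by $N[j]$ gives $J/(i\Gamma)$. By Lemma \ref{lem:mom}(ii) and \eqref{margin}, we have $V\le1/((1+\frac1{2J})\gamma)$ except with probability $Ce^{-L/4}$. Discard the users for which this fails, and those with a wrong symbol. Together they have $\prec Kr$ paths and picks, which we leave unmatched.

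Let $F(\tau)$ be the part of the sum over $p$ with $|\tau-\tau_p|>\chi$. Its terms are independent, centered and bounded by $CL^{-3/2}$, and their total variance is at most $CrL/m$. Bernstein's inequality gives $\Pr(|F(\tau)|>1)\le4e^{-cL^{3/2}}$.

Call a grid point of a retained user \emph{exceptional} if $|F(\tau)|>1$ or $|Z(\tau)|^2>(1-\frac1{8J})L/\gamma$. The last threshold is at least $(1+\frac1{4J})LV$. By \eqref{sg}, a point is exceptional with probability at most $Ce^{-(1+c)L}$. The grid has at most $CrLe^L$ points, so the total number of exceptional points is $\prec Kr$.

\emph{Earlier errors.} Let $v$ be the restriction of $f-f^*$ to stages $1,\dots,i$. By \eqref{close} and Lemma \ref{lem:unif}(ii), $\Phi_1(v)\prec n$. We can therefore fix $h=L^{-c}\ge L^{-1/4}$ with $\Phi_1(v)/(hL)\prec Kr$. Call a grid point of a retained user \emph{disturbed} if $|Q-Q^*|>h\sqrt L$ there. Any family of disturbed points that contains at most $r$ points of each user, $1/m$-separated, has size at most $C\Phi_1(v)/(hL)\prec Kr$.

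\emph{Good paths.} Call a remaining path of a retained user \emph{good} if:
\begin{itemize}
\item[(G1)] no other path of the user is within $7\chi$ of it;
\item[(G2)] no grid point within $3\chi$ of it is exceptional, is disturbed, or has $|Z|>L^{1/4}$;
\item[(G3)] $\big||d_p|-\sqrt{L'/\gamma}\big|>4h\sqrt L$.
\end{itemize}
Condition (G1) fails with probability at most $14r\chi\le CL^2e^{-L}$. Paths satisfying (G1) have $1/m$-separated $3\chi$-neighborhoods, so only $\prec Kr$ of these neighborhoods contain an exceptional or disturbed point. The condition on $Z$ fails with probability at most $CL^3e^{-c\sqrt L}$. By \eqref{lambda}, (G3) fails for at most $C\sqrt h\,Kr$ paths. Thus all but $\prec Kr$ of the remaining paths of retained users are good.

\emph{Picks.} At grid points within $3\chi$ of a good path,
\begin{align*}
\big|Q(\tau)-d_p\,\kappa(\tau-\tau_p)\,\mathbf 1\{|\tau-\tau_p|\le\chi\}\big|\le3h\sqrt L .
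\end{align*}
The threshold $\sqrt{L'/\gamma}$ is at least $\sqrt L$, so no point with $\chi<|\tau-\tau_p|\le3\chi$ is picked. If the path is not a target, (G3) also excludes picks within $\chi$ of it.

If it is a target, the nearest grid point has $|Q|\ge|d_p|-4h\sqrt L$, which exceeds the threshold. Picks farther than $3\chi$ from $\tau_p$ delete no point within $\chi$ of $\tau_p$. Unless the routine first reaches $r$ picks, it therefore makes exactly one pick $\hat\tau_p$ within $\chi$ of $\tau_p$, at a maximizer of $|Q|$ there. We match this pick to the path. It satisfies $|\kappa(\hat\tau_p-\tau_p)|\ge1-7h$, so \eqref{kappa} gives
\begin{align}\label{acc}
m|\hat\tau_p-\tau_p|\le C\sqrt h,\qquad|\hat d_p-d_p|\le C\sqrt{hL}.
\end{align}

Consider any other pick of a retained user. It may lie within $\chi$ of a remaining path that is not good, and each such path accounts for at most one pick. Otherwise $Q^*=F+Z$ at that point, so the point must be exceptional or disturbed in order to reach the threshold. Hence there are $\prec Kr$ unmatched picks. A call that reaches $r$ picks has no more unmatched targets than unmatched picks. This proves the matching claim.

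\emph{Channel error.} For a matched pair, write
\begin{align*}
(a_{\hat\tau_p}-a_{\tau_p})[j]=-\imath2\pi j(\hat\tau_p-\tau_p)\int_0^1a_{\tau_p+s(\hat\tau_p-\tau_p)}[j]\,ds .
\end{align*}
By \eqref{sieve} and \eqref{acc}, the matched pairs of one user contribute at most $CmrhL$ to the squared error. The unmatched picks are separated, and so are the unmatched targets satisfying (G1). By \eqref{sieve}, they contribute at most $CmL$ each. The set of targets failing (G1) does not depend on the phases, so its expected contribution is at most $CmL$ times its expected size. These bounds also apply to discarded users. The total is $\prec mKrL\le Amn$.
\end{proof}

\begin{lemma}\label{lem:dec}
Consider the users that decode stage $i$ in iteration $t$. Let $x_k^*$ be the sum of the targets of the call that produces $\tilde x_k$. Assume \eqref{close} and $\sum_k\|\tilde x_k-x_k^*\|_2^2\prec mn$. Then the number of these users with a wrong symbol in stage $i$ after correction is $\prec K$.
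\end{lemma}
\begin{proof}
Fix such a user and one of its sections $I$ in stage $i$, and condition on its location. None of its paths is due yet, so $x_k^t=x_k$ and $\E|x_k^*[j]|^2=V_{k,i}$. Put
\begin{align*}
\mu=\frac1m\sum_{j\in I}\frac{V_{k,i}}{N[j]}=\frac{\Gamma_a^tV_{k,i}}{Jr}\ge\Big(1+\frac1J\Big)\mu_{k,i}\ge\frac L{J^2},\qquad\alpha=\frac1{20J}.
\end{align*}
Let $\Lambda^*$ be the score computed from $x_k^*$ and $f^*$.

\emph{The true symbol.} Its score is $\re\sum_{j\in I}\overline{x_k^*[j]}x_k[j]/(mN[j])$ plus a centered term from the noise and the other users. By Lemma \ref{lem:mom}, the first part has mean $\mu$ and variance at most $C|I|(rL/m)^2\le C$. The second part has variance at most $CL$. Hence the score is at least $(1-\alpha)\mu$, except with probability $C/L$.

\emph{The other symbols.} Their chips are independent of $(x_k^*,z^*)$. Given this pair, their scores obey \eqref{sg} with variance $\Sigma=\sum_{j\in I}|x_k^*[j]z^*[j]|^2/(mN[j]^2)$. We have
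\begin{align*}
\Sigma-\mu=\sum_{j\in I}\frac{|x_k^*[j]|^2(|z^*[j]|^2-U_j)}{mN[j]^2}+\sum_{j\in I}\frac{|x_k^*[j]|^2(U_j-N[j])}{mN[j]^2}+\sum_{j\in I}\frac{|x_k^*[j]|^2-V_{k,i}}{mN[j]}.
\end{align*}
The terms of the first sum are independent and centered given the locations and the channels. Those of the third are uncorrelated and centered. By Lemma \ref{lem:mom}, both sums have second moment at most $C|I|(rL/m)^2\le C$, and the second sum has mean modulus at most $CLe^{-L/4}$. Thus $\Sigma\le(1+\alpha)\mu$, except with probability $C/L$. On this event, the probability that some wrong symbol scores at least $(1-2\alpha)\mu$ is at most
\begin{align*}
e^{\mu_{k,i}}e^{-(1-5\alpha)\mu}\le e^{-\mu/(4J)}.
\end{align*}
So, in all but $\prec Kr$ sections, the true symbol leads in $\Lambda^*$ by at least $\alpha L/J^2$.

\emph{Earlier errors.} Write $\overline{\tilde x_k}f-\overline{x_k^*}f^*=\overline{x_k^*}(f-f^*)+\overline{(\tilde x_k-x_k^*)}f$. In each section, choose the symbol and the sign that maximize the contribution of the second term to the score. Let $\xi_{k,u}[j]$ equal $\pm(\tilde x_k-x_k^*)[j]/\sqrt m$ for that symbol and sign, and zero otherwise. As in the induction, $\xi$ lies in a set of size $e^{Cn}$ that does not depend on the chips. Since $\|f\|_\infty\le\log L$, Lemma \ref{lem:unif} gives, except with probability $C/n$,
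\begin{align*}
\sum_{k,I}\max_u|\Lambda(u)-\Lambda^*(u)|\le\Phi_2(f-f^*)+C\sqrt n\,\|\xi\|_2\log L .
\end{align*}
The right side is $\prec n$. The lead is therefore overturned in $\prec n/L\le CKr$ sections. The expander code can fail only for a user with more than $\zeta r$ wrong sections, and the number of such users is $\prec K$.
\end{proof}

\section{Conclusion}

We have determined the first-order capacity region of coded JBSD for random channels with a known magnitude profile, path energies $O(L)$ and $KrL=O(n)$. Each located path costs $L=\log(1/(r\delta))$ nats, and a polynomial-time receiver attains the whole region with an arbitrarily small energy margin. Our results do not cover unbounded SNR, radar waveforms that cannot be designed, or the tradeoff when a fixed fraction of weak paths may be left unlocated.

\end{document}
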